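# Strictly monotone operators in Banach spaces and a sharp Lipschitz criterion for uncountable symmetric bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal mapping of a general $H$-monotone operator is built on a strictly monotone mapping $H:B\to B^*$, and the associated convergence theorem also requires $H$ to be Lipschitz. In this paper, we ask when such an $H$ exists. We show that every real Banach space carries a continuous, coercive, strictly monotone operator. If $B$ has an uncountable symmetric basis, we prove that a Lipschitz strictly monotone operator exists if and only if $B$ is contained in the Lorentz space $\ell_{\infty,2}(\Gamma)$. It can be chosen to be a gradient if and only if $\sum_n 1/(n\Lambda(n)^2)<\infty$, where $\Lambda$ is the fundamental function of the basis. Hence some reflexive spaces have no such operator, while another has such operators but no gradient among them. We also construct a Banach space with a Lipschitz strictly monotone operator and no equivalent strictly convex norm.

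*Keywords:* Strictly monotone operator; General $H$-monotone operator; Proximal mapping; Symmetric basis; Lorentz space

## 1. Introduction

Many methods for variational inclusions in a Banach space $B$ replace the resolvent of a monotone operator $M$ by $(H+\lambda M)^{-1}$, where $H:B\to B^*$ is an auxiliary operator. Fang and Huang [2] developed this approach in Hilbert spaces, and Bauschke, Wang and Yao [3] studied related resolvents in reflexive spaces.

Xia and Huang [1] introduced general $H$-monotone operators in Banach spaces. Their proximal mapping requires $H$ to be strictly monotone. Their convergence theorem, set in $2$-uniformly smooth spaces, places strong monotonicity on $M$ and asks only that $H$ be *strictly monotone and Lipschitz*. They never require $H$ to be a gradient. It is natural to isolate these hypotheses and ask which Banach spaces carry such an $H$, and whether anything is gained by allowing operators that are not gradients.

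The closest earlier work that we know concerns norms and linear operators. The usual examples of $H$ come from strictly convex norms. No equivalent norm of this kind exists on $\ell_\infty(\Gamma)$ for uncountable $\Gamma$ (Day [4]) or on $\ell_\infty/c_0$ (Bourgain [5]). Troyanski [6] showed that a space with an uncountable symmetric basis can be renormed to be uniformly convex in every direction unless it is isomorphic to $c_0(\Gamma)$. Positive linear operators from $B$ to $B^*$ are studied in [7]. None of this decides the existence of nonlinear operators without a potential.

In this paper, we prove that a continuous strictly monotone $H$ always exists (Theorem 3.1). Our main result gives exact criteria for a Lipschitz $H$, with and without a potential, on spaces with an uncountable symmetric basis (Theorem 3.3). The two criteria differ, even among reflexive spaces. Finally, we show that a Lipschitz $H$ can exist on a space with no continuous strictly convex function (Theorem 3.4). We do not characterize the Lipschitz case among all Banach spaces.

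Several ingredients have classical sources. The triangular forms in Lemma 3.1 and Theorem 3.2 have Gossez's operator [8] as their skew part, up to a scalar. Lemma 3.2 is in the spirit of transfinite renorming arguments [9]. Theorem 3.3 uses smoothing by conjugation [10], an integration by parts of Stein type, and a martingale argument as in [11]. Theorem 3.4 combines an interpolation space of Pisier–Xu type [12], the monotonicity of hysteresis operators [13,14], and an obstruction to strict convexity adapted from Haydon, Jayne, Namioka and Rogers [15].

## 2. Preliminaries

Throughout, $B$ is a real Banach space and $\langle\cdot,\cdot\rangle$ is the pairing of $B^*$ with $B$. Continuity refers to the norm topologies, and Lipschitz means Lipschitz on the whole space.

**Definition 2.1.** A mapping $H:B\to B^*$ is

(i) *strictly monotone* if $\langle Hx-Hy,x-y\rangle>0$ whenever $x\ne y$;

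(ii) *locally uniformly monotone* if it is monotone and $\langle Hx_n-Hx,x_n-x\rangle\to0$ implies $x_n\to x$;

(iii) a *gradient* if it is the derivative of a real function on $B$.

Taking constant sequences shows that (ii) implies (i).

**Definition 2.2** ([1])**.** A monotone mapping $M:B\to2^{B^*}$ is *general $H$-monotone* if $(H+\lambda M)(B)=B^*$ for all $\lambda>0$. For strictly monotone $H$, its *proximal mapping* is $(H+\lambda M)^{-1}$.

**Remark 2.1.** Let $T:B\to Y$ be a bounded linear injection. If $H$ is Lipschitz and strictly monotone on $Y$, then so is $T^*HT$ on $B$. Every separable space injects into $\ell_2$, so existence is a question about nonseparable spaces.

**Definition 2.3.** Unit vectors $(e_\gamma)_{\gamma\in\Gamma}$ with dense span form a *symmetric basis* if the norm of a finite combination is unchanged by changes of sign and by permutations of $\Gamma$. The *fundamental function* $\Lambda(n)$ is the norm of a sum of $n$ distinct basis vectors.

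We then identify $x\in B$ with its coordinates $(x_\gamma)\in c_0(\Gamma)$, and write $(x_k^\#)_{k\ge1}$ for the nonincreasing rearrangement of $(|x_\gamma|)$. The norm is nondecreasing in each $|x_\gamma|$. Hence $\Lambda$ is nondecreasing and

$$1\le\Lambda(k)\le k,\qquad x_k^\#\le\|x\|/\Lambda(k).\tag{2.1}$$

For $1<p<\infty$, the Lorentz space $\ell_{\infty,p}(\Gamma)$ consists of the $x\in c_0(\Gamma)$ with

$$\|x\|^p=\sum_{k\ge1}\frac{(x_k^\#)^p}{k}<\infty.$$

It is reflexive, and the unit vectors form a symmetric basis [16, Section 4.e].

We also need the following classical facts about the play operator; see [13,14].

**Proposition 2.1.** *Let $r>0$ and $f\in C[0,1]$ with $f(0)=0$. There is a unique continuous function $p=P_rf$ of bounded variation such that $p(0)=0$, $|f-p|\le r$, and the positive and negative parts of $dp$ are carried by $\{f-p=r\}$ and $\{f-p=-r\}$, respectively. The operator $P_r$ is odd and commutes with continuous nondecreasing changes of variable. Moreover:*

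(i) *if $f$ has oscillation less than $2r$ on $[a,t]$, then $P_rf(t)$ is the point of $[\max_{[a,t]}f-r,\ \min_{[a,t]}f+r]$ nearest to $P_rf(a)$;*

(ii) $\|P_rf-P_\rho g\|_\infty\le\|f-g\|_\infty+|r-\rho|$;

(iii) $\operatorname{Var}(P_rf-P_rg)\le\operatorname{Var}(f-g)$.

Part (iii) is usually stated for absolutely continuous $f,g$. The general case follows from piecewise linear interpolation, (ii), and lower semicontinuity of the variation.

## 3. Main results

We begin with continuous operators. For $R\ge1$, let $\mathcal K_R$ be the set of convex $1$-Lipschitz functions $f:B\to[0,\infty)$ such that $|f(x)-\|x\||\le R$ for all $x$.

**Definition 3.1.** A *chain* in $\mathcal K_R$ is a pointwise nonincreasing transfinite sequence $(f_\alpha)_{\alpha\le\theta}$ in $\mathcal K_R$ such that $f_\beta=\inf_{\alpha<\beta}f_\alpha$ for every limit ordinal $\beta\le\theta$.

**Lemma 3.1.** *For every chain in $\mathcal K_R$ there is a continuous $T:B\to B^*$ with*

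$$\|Tx\|\le\|x\|+R,\qquad \langle Tx-Ty,x-y\rangle\ge\tfrac12(\|x\|-\|y\|)^2,$$

*such that $\langle Tx_n-Tx,x_n-x\rangle\to0$ implies $f(x_n)\to f(x)$ for every member $f$ of the chain.*

**Proof.** Add a first and a last term, so that $f_0=\|\cdot\|+R$ and $f_\theta=0$. For $\alpha<\theta$, let $(\ell_i)_{i\in I_\alpha}$ be a well-ordered list of the continuous affine minorants of $f_\alpha$. Their linear parts $a_i$ have norm at most $1$. Order the disjoint union $I$ of the $I_\alpha$ by placing $I_\beta$ before $I_\alpha$ when $\beta>\alpha$. Put

$$F_i=\sup\big(\{0\}\cup\{\ell_j:j<i\}\big),\qquad w_i=(\ell_i-F_i)^+.$$

These functions are continuous. The supremum of $0$ and the $\ell_j$ preceding $I_\alpha$ is $f_{\alpha+1}$. Telescoping first along each $I_\alpha$, and then along the chain, gives

$$\sum_{\beta\ge\alpha}\sum_{i\in I_\beta}w_i=f_\alpha,\qquad W_i:=\sum_{j\le i}w_j=\max\{F_i,\ell_i\}.\tag{3.1}$$

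For nonnegative summable families, coordinatewise convergence together with convergence of the sums implies convergence in $\ell_1$ (Scheffé's lemma). Since $\sum_iw_i=f_0$, the mapping $w:B\to\ell_1(I)$ is continuous. Thus $Tx=\sum_iw_i(x)a_i$ is continuous and $\|Tx\|\le f_0(x)$.

Let $d_i=w_i(x)-w_i(y)$. We have $\ell_i\le W_i$, with equality where $w_i>0$. Therefore

$$
\begin{aligned}
\langle Tx-Ty,x-y\rangle&=\sum_id_i\big(\ell_i(x)-\ell_i(y)\big)\\
&\ge\sum_id_i\big(W_i(x)-W_i(y)\big)
=\frac12\Big(\sum_id_i\Big)^2+\frac12\sum_id_i^2.
\end{aligned}
$$

Here $\sum_id_i=\|x\|-\|y\|$. If $\langle Tx_n-Tx,x_n-x\rangle\to0$, this inequality and Scheffé's lemma give $w(x_n)\to w(x)$ in $\ell_1(I)$. Now apply (3.1). □

**Lemma 3.2.** *There are countably many chains, each lying in some $\mathcal K_R$, such that $x_n\to x$ whenever $f(x_n)\to f(x)$ for all their members $f$.*

**Proof.** Fix $R$. For a subset $E$ of the closed ball of radius $R$ about $0$, let $d_E\in\mathcal K_R$ be the distance to $\operatorname{conv}(E\cup\{0\})$. By induction on $|E|$, we construct a countable family $\mathcal C(E)$ of chains in $\mathcal K_R$ with the following property:

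> If $f(x_n)\to f(x)$ for all their members and $d_E(x)<\varepsilon$, then $\limsup_n\|x_n-x\|\le2\varepsilon$.

Taking $E$ to be the whole ball, for $R=1,2,\dots$, will prove the lemma.

For finite $E$, use the one-term chains $\|\cdot-e\|$, where $e$ runs through a countable dense subset of $\operatorname{conv}(E\cup\{0\})$.

For infinite $E$, enumerate it in order type $\kappa=|E|$. Let $E_\alpha$ be the set of terms with index below $\alpha$, and put $f_\alpha=d_{E_\alpha}$. Then $(f_\alpha)_{\alpha\le\kappa}$ is a chain, and $\mathcal C(E_{\alpha+1})$ is already defined for $\alpha<\kappa$.

Given $k,m\ge1$, insert between every $f_\alpha$ and $f_{\alpha+1}$ the functions

$$\tilde h=\max\Big\{f_{\alpha+1},\ f_\alpha+\frac{h-f_\alpha-2R}{m}\Big\},\tag{3.2}$$

where $h$ runs through the $k$th chain of $\mathcal C(E_{\alpha+1})$. Each $\tilde h$ is convex and $1$-Lipschitz. It lies between $f_{\alpha+1}$ and $f_\alpha$, because $-4R\le h-f_\alpha-2R\le0$. The operation $h\mapsto\tilde h$ preserves order and decreasing infima, so the result is a chain. Let $\mathcal C(E)$ consist of these chains for all $k,m$.

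Suppose that $x_n,x,\varepsilon$ satisfy the hypothesis of the property, and let $\beta$ be least with $f_\beta(x)<\varepsilon$. If $\beta=0$, then $\|x_n\|\to\|x\|<\varepsilon$, which suffices. Otherwise $\beta=\alpha+1$ for some $\alpha$, and we choose $m$ with

$$f_\alpha(x)-f_{\alpha+1}(x)>4R/m.$$

The same inequality holds at $x_n$ for large $n$. At all these points the maximum in (3.2) is its second entry. It follows that $h(x_n)\to h(x)$ for every member $h$ of every chain in $\mathcal C(E_{\alpha+1})$. The induction hypothesis completes the proof. □

**Theorem 3.1.** *Every real Banach space $B$ carries a continuous, locally uniformly monotone $H:B\to B^*$ with $H0=0$ such that, for some $c>0$,*

$$\|Hx\|\le\|x\|+2,\qquad\langle Hx-Hy,x-y\rangle\ge c(\|x\|-\|y\|)^2.\tag{3.3}$$

*In particular, $H$ is strictly monotone and coercive. For every monotone $M$ and every $\lambda>0$, the mapping $(H+\lambda M)^{-1}$ is single-valued and continuous on its domain.*

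**Proof.** Let $T_k$, $k\ge1$, be the operators given by Lemma 3.1 for the chains of Lemma 3.2, with constants $R_k$. Put

$$H=\sum_k2^{-k}R_k^{-1}(T_k-T_k0).$$

The series converges uniformly on bounded sets. The two lemmas give continuity, (3.3) and local uniform monotonicity.

Suppose that $z_n\in(H+\lambda M)x_n$, $z\in(H+\lambda M)x$ and $z_n\to z$. Then

$$c(\|x_n\|-\|x\|)^2\le\langle Hx_n-Hx,x_n-x\rangle\le\|z_n-z\|\,\|x_n-x\|.$$

Hence $(x_n)$ is bounded, the middle term tends to $0$, and $x_n\to x$. This proves both single-valuedness and continuity. □

We now turn to Lipschitz operators. The next construction uses a system of thresholds whose coupling forces the $k$th component to have at most $2^{k+2}$ nonzero coordinates.

**Theorem 3.2.** *For every nonempty set $\Gamma$, the space $\ell_{\infty,2}(\Gamma)$ carries a strictly monotone operator with Lipschitz constant at most $16$.*

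**Proof.** Fix a finite nonempty $F\subset\Gamma$ and put $K=|F|$. Given $x$, define numbers $w_k,\theta_k\ge0$ and vectors $a^k$ supported in $F$, for $k=K,K-1,\dots,0$, by

$$
\theta_k=\frac{w_k}2+\sum_{k<j\le K}w_j,\qquad
a^k_\gamma=2^{-k}\operatorname{sgn}(x_\gamma)(|x_\gamma|-\theta_k)^+\quad(\gamma\in F),\qquad
w_k=\|a^k\|_1.\tag{3.4}
$$

At each step there is a unique solution, since $\|a^k\|_1$ is a nonnegative, continuous, nonincreasing function of $w_k$. Set $H_Fx=\sum_ka^k$. Clearly $H_F0=0$.

Let $n_k$ be the size of the support of $a^k$. If $k<K$ and $n_k>0$, then $w_k>0$. Every $\gamma$ in that support satisfies

$$|x_\gamma|-\theta_{k+1}>\theta_k-\theta_{k+1}=\tfrac12(w_k+w_{k+1}).$$

Thus $w_{k+1}\ge2^{-k-2}n_k(w_k+w_{k+1})$. Since also $n_K\le K$, we obtain

$$n_k\le2^{k+2}\qquad(0\le k\le K).\tag{3.5}$$

Let $b^k,w_k',\theta_k'$ correspond to another point $y$. On $F$ we have $x=2^ka^k+z$, where $\|z\|_\infty\le\theta_k$ and $\langle a^k,z\rangle=\theta_kw_k$. There is a similar decomposition of $y$, and so

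$$\langle a^k-b^k,x-y\rangle\ge2^k\|a^k-b^k\|_2^2+(\theta_k-\theta_k')(w_k-w_k').$$

By (3.4), the last terms add up to $\frac12\big(\sum_k(w_k-w_k')\big)^2\ge0$. Hence

$$\langle H_Fx-H_Fy,x-y\rangle\ge E:=\sum_k2^k\|a^k-b^k\|_2^2.\tag{3.6}$$

By (3.5), $a^k-b^k$ has at most $2^{k+3}$ nonzero coordinates. For any $v$, the Cauchy–Schwarz inequality gives

$$\langle H_Fx-H_Fy,v\rangle^2\le E\sum_{k\ge0}2^{-k}\sum_{j\le2^{k+3}}(v_j^\#)^2\le16E\sum_j\frac{(v_j^\#)^2}{j}.$$

So $\|H_Fx-H_Fy\|^2\le16E$. Together with (3.6), this shows that $H_F$ is monotone and $16$-Lipschitz.

We next bound the thresholds independently of $F$. For $\varepsilon>0$, put $C_\varepsilon(x)=\sum_\gamma(|x_\gamma|-\varepsilon)^+<\infty$. Suppose that $\theta_k>\varepsilon$, and let $m$ be the last index with $\theta_m>\varepsilon$. Then $w_j\le2^{-j}C_\varepsilon(x)$ for $k\le j\le m$. If $m<K$, we also have $\sum_{j>m}w_j\le2\theta_{m+1}\le2\varepsilon$. In all cases, therefore,

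$$\theta_k\le2\varepsilon+2^{1-k}C_\varepsilon(x).$$

For $\gamma\in F$ and $k\le K$, we have $|x_\gamma-2^ka^k_\gamma|\le\theta_k$. Thus (3.6) yields

$$|x_\gamma-y_\gamma|\le4\varepsilon+2^{1-k}\big(C_\varepsilon(x)+C_\varepsilon(y)\big)+2^{k/2}\langle H_Fx-H_Fy,x-y\rangle^{1/2}.\tag{3.7}$$

By Remark 2.1, applied to an isometric inclusion, we may assume that $\Gamma$ is infinite. Take an ultrafilter on its finite subsets that contains $\{F:F\supset F_0\}$ for every finite $F_0$, and let $Hx$ be the weak\* limit of $H_Fx$. Then $H$ is monotone and $16$-Lipschitz, and it satisfies (3.7) for all $\gamma$ and $k$. If $\langle Hx-Hy,x-y\rangle=0$, let $k\to\infty$ and then $\varepsilon\to0$ to get $x=y$. □

Our main result shows that, for uncountable $\Gamma$, this is the largest space with a symmetric basis on which such an operator exists.

**Theorem 3.3.** *Let $B$ have a symmetric basis $(e_\gamma)_{\gamma\in\Gamma}$ with $\Gamma$ uncountable.*

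(i) *There is a Lipschitz strictly monotone $H:B\to B^*$ if and only if*

$$\sum_{k\ge1}\frac{(x_k^\#)^2}{k}<\infty\quad\text{for every }x\in B.\tag{3.8}$$

(ii) *There is a Lipschitz strictly monotone gradient $H:B\to B^*$ if and only if*

$$\sum_{n\ge1}\frac1{n\Lambda(n)^2}<\infty.\tag{3.9}$$

**Proof.** *Sufficiency in (i).* Under (3.8), the inclusion $B\subset\ell_{\infty,2}(\Gamma)$ is bounded by the closed graph theorem. Apply Theorem 3.2 and Remark 2.1.

*A reduction for necessity.* Let $H$ be strictly monotone and $s$-Lipschitz. Replace $\langle Hx,y\rangle$ by

$$\int\langle H(\sigma x),\sigma y\rangle\,d\sigma,$$

where $d\sigma$ is Haar measure on the group $\{-1,1\}^\Gamma$ of sign changes. The integrand is continuous. This operation preserves strict monotonicity, the Lipschitz bound, and the property of being a gradient.

The functions $h_\gamma(x)=\langle Hx,e_\gamma\rangle$ now satisfy $h_\gamma(\sigma x)=\sigma_\gamma h_\gamma(x)$. Hence $h_\gamma(x)=0$ when $x_\gamma=0$. Also, $h_\gamma$ is strictly increasing in $x_\gamma$. Since $\Gamma$ is uncountable, there are $\delta>0$ and distinct indices, which we call $1,2,\dots$, with $h_i(e_i/4)\ge4\delta$. For these indices,

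$$\langle H(e_i/4),x-e_i/4\rangle\ge\delta\qquad\text{whenever }x_i\ge\tfrac12.\tag{3.10}$$

*Necessity in (i).* Let $v_1\ge\dots\ge v_N>0$ satisfy $\|\sum_iv_ie_i\|\le1$, and put $S=\sum_kv_k^2/k$. By symmetry of the basis, it suffices to bound $S$ independently of $N$ and $v$. We may assume that $S\ge2$. The function

$$u(t)=\frac1S\int_t^N\frac{v_{\lceil r\rceil}^2}{\lceil r\rceil}\,dr$$

is a decreasing bi-Lipschitz map of $[0,N]$ onto $[0,1]$. It satisfies $u(1)\ge\frac12$ and $t|u'(t)|\le v_{\lceil t\rceil}^2/S$ almost everywhere.

Let $t_1,\dots,t_N$ be independent and uniformly distributed on $[0,N]$, and put $\xi=\sum_iu(t_i)e_i$. All the $h_j(\xi)$ are nonnegative. With probability at least $\frac12$, some $t_i\le1$. In that event, monotonicity and (3.10) give

$$\sum_{j\le N}h_j(\xi)\ge\langle H\xi,\xi-e_i/4\rangle\ge\delta.$$

Consequently,

$$\mathbb E\sum_{j\le N}h_j(\xi)\ge\delta/2.\tag{3.11}$$

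On the other hand, $h_i(\xi)$ vanishes at $t_i=N$, and $\partial_ih_i\ge0$. Integration by parts in $t_i$ gives

$$\mathbb E\,h_i(\xi)=\mathbb E\big[t_i|u'(t_i)|\,\partial_ih_i(\xi)\big]\le\frac1S\,\mathbb E\big[v_{\lceil t_i\rceil}^2\,\partial_ih_i(\xi)\big].\tag{3.12}$$

The law of $\xi$ is absolutely continuous on $\operatorname{span}\{e_1,\dots,e_N\}$. By Rademacher's theorem, the restriction of $(h_1,\dots,h_N)$ to this space is almost surely differentiable at $\xi$. At such a point, $\sum_{i,j}z_iz_j\,\partial_jh_i(\xi)\le s\|z\|^2$ for every $z$ in the span. Averaging over the signs of the $z_i$ yields

$$\sum_iz_i^2\,\partial_ih_i(\xi)\le s\|z\|^2.\tag{3.13}$$

We apply this to $z=\sum_iv_{\lceil t_i\rceil}e_i$. Let $Z$ be the least integer such that $|\{i:t_i\le k\}|\le Zk$ for $k=1,\dots,N$. Then $z_j^\#\le v_{\lceil j/Z\rceil}$ for $j\le N$. Splitting the indices $j$ into residue classes modulo $Z$ gives $\|z\|\le Z$. For integers $m\ge3$,

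$$\mathbb P(Z>m)\le\sum_{k=1}^N\binom N{mk}\Big(\frac kN\Big)^{mk}\le\sum_{k\ge1}\Big(\frac em\Big)^{mk}.$$

Thus $\mathbb EZ^2\le C$ for an absolute constant $C$. Combining (3.11)–(3.13), we obtain $\delta/2\le sC/S$. This proves (3.8).

*Necessity in (ii).* Write the averaged operator as $H=\phi'$, where $\phi$ is convex and $\phi(0)=0$. Since $H0=0$, we have $\phi\ge0$. By (3.10), $\phi(x)\ge\delta$ whenever $x_i\ge\frac12$ for one of the chosen indices.

Fix $K\ge1$, and put $S=\sum_{k=1}^K\Lambda(2^k)^{-2}$ and $c_k=\Lambda(2^k)^{-2}/S$. Start with $x=0$ and $A_K=\{1,\dots,2^K\}$. For $k=K,\dots,1$, split $A_k$ into equal halves $A',A''$, named so that

$$d=c_k(\mathbf 1_{A'}-\mathbf 1_{A''})\quad\text{satisfies}\quad\langle\phi'(x),d\rangle\le0.$$

Replace $x$ by $x+d$ and set $A_{k-1}=A'$. This step increases $\phi$ by at most $\frac s2c_k^2\Lambda(2^k)^2$. At the end, the coordinate indexed by $A_0$ equals $\sum_kc_k=1$. Hence $\delta\le s/(2S)$. Since $K$ is arbitrary, Cauchy's condensation test gives (3.9).

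*Sufficiency in (ii).* Put $D(0)=0$ and $D(p)=p\,\Lambda(\lfloor p^{-1/4}\rfloor)^2$ for $0<p\le1$. By (3.9),

$$\int_0^1\frac{dp}{D(p)}=4\int_1^\infty\frac{dt}{t\,\Lambda(\lfloor t\rfloor)^2}<\infty.$$

Let $U$ be the closed unit ball of $\ell_1(\Gamma)$, viewed as a subset of $B^*$. We claim that

$$\sum_\gamma D(|c_\gamma|)v_\gamma^2\le3\qquad(c\in U,\ \|v\|\le1).\tag{3.14}$$

Enumerate the support of $v$ so that $|v_j|$ is nonincreasing. By (2.1), the $j$th term is at most $|c_j|$ if $|c_j|\ge j^{-4}$. Otherwise it is at most $|c_j|^{1/2}\le j^{-2}$. Summing proves the claim.

Since $\Lambda(j)\to\infty$, there is a continuous nondecreasing $\chi$ on $[0,1]$ with $\chi(0)=0$ and $\chi(2^{-j})=1/\Lambda(j)$ for $j\ge1$. Let $g$ be the odd function on $[-1,1]$ with $g(p)=\chi(p)+\int_0^pdt/D(t)$ for $p\ge0$. Define

$$\phi(x)=\max_{a\in U}\Big\{\langle a,x\rangle-\sum_\gamma\int_0^{a_\gamma}g(p)\,dp\Big\}.$$

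The expression in braces is strictly concave and weak\* upper semicontinuous on $U\subset c_0(\Gamma)^*$. It therefore has a unique maximizer $a=a(x)$. This maximizer belongs to $\partial\phi(x)$ and is characterized by

$$\sum_\gamma\big(x_\gamma-g(a_\gamma)\big)(b_\gamma-a_\gamma)\le0\qquad(b\in U).\tag{3.15}$$

Let $a=a(x)$, $b=a(y)$, $c(t)=b+t(a-b)$ and $\|v\|\le1$. For all but countably many $t\in[0,1]$, (3.14) and the Cauchy–Schwarz inequality give

$$\langle a-b,v\rangle^2\le3\sum_{a_\gamma\ne b_\gamma}\frac{(a_\gamma-b_\gamma)^2}{D(|c_\gamma(t)|)}.$$

Integrating in $t$, and then using (3.15) at $x$ and at $y$, we get

$$\|a-b\|_{B^*}^2\le3\sum_\gamma(a_\gamma-b_\gamma)\big(g(a_\gamma)-g(b_\gamma)\big)\le3\langle a-b,x-y\rangle.\tag{3.16}$$

Thus $a(\cdot)$ is $3$-Lipschitz, and it is the derivative of $\phi$.

If $\|x\|\le1$, then $x_j^\#\le g(2^{-j})$ by (2.1). So $(g^{-1}(x_\gamma))_\gamma$ lies in $U$, and by (3.15) it equals $a(x)$. Hence $a(\cdot)$ is injective on the unit ball, and (3.16) makes it strictly monotone there. It follows that

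$$Hx=\sum_{n\ge1}2^{-n}a(x/n)$$

is Lipschitz and strictly monotone on $B$. It is the derivative of $\sum_nn2^{-n}\phi(x/n)$. □

**Corollary 3.1.** *Let $\Gamma$ be uncountable and $1<p<\infty$. The reflexive space $\ell_{\infty,p}(\Gamma)$ carries*

(i) *a Lipschitz strictly monotone gradient if $p<2$;*

(ii) *a Lipschitz strictly monotone operator, but no such gradient, if $p=2$;*

(iii) *no Lipschitz strictly monotone operator if $p>2$.*

**Proof.** Here $\Lambda(n)\sim(\log n)^{1/p}$, so (3.9) holds exactly when $p<2$. Condition (3.8) holds for $p=2$. For $p>2$, it would give a bounded inclusion into $\ell_{\infty,2}(\Gamma)$, and hence $(\log n)^{1/2}=O((\log n)^{1/p})$, which is false. □

Finally, we show that a Lipschitz strictly monotone operator need not be accompanied by any continuous strictly convex function.

**Theorem 3.4.** *There is a Banach space $B$ that carries a Lipschitz strictly monotone operator but no continuous strictly convex function. In particular, $B$ has no equivalent strictly convex norm.*

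**Proof.** *The space.* Give $L=[0,1]^{\omega_1}$ the lexicographic order. It is compact and connected in the order topology; write $\mathbf0,\mathbf1$ for its endpoints. Running maxima of Urysohn functions show that the continuous nondecreasing functions separate points. By the Stone–Weierstrass theorem, their differences are dense in $C(L)$. Taking a weighted sum of such functions, we see that any countable subset of $C(L)$ factors through a continuous nondecreasing surjection $L\to[0,1]$. Thus Stieltjes integration and Proposition 2.1 carry over to $L$.

Let $V$ consist of the continuous functions of bounded variation on $L$ that vanish at $\mathbf0$. For $u\in V$, put

$$N(u)=(\|u\|_\infty\operatorname{Var}u)^{1/2}\ge\|u\|_\infty.$$

Let $B$ be the space of sums $f=\sum_ju_j$ with $u_j\in V$ and $\sum_jN(u_j)<\infty$, normed by the infimum of $\sum_jN(u_j)$. This norm dominates the supremum norm, and absolutely convergent series converge in it. So $B$ is a Banach space.

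For $u,v\in V$, the number $|\int u\,dv|$ is at most $\|u\|_\infty\operatorname{Var}v$. Integration by parts also bounds it by $2\|v\|_\infty\operatorname{Var}u$. It is therefore at most $\sqrt2N(u)N(v)$. For $f=\sum_ju_j$ and $g=\sum_kv_k$, define

$$b(f,g)=\sum_{j,k}\int u_j\,dv_k=\sum_k\int f\,dv_k=f(\mathbf1)g(\mathbf1)-\sum_j\int g\,du_j.$$

The last two expressions show independence of the representations. Thus $b$ is a bounded bilinear form, and $b(f,f)=\frac12f(\mathbf1)^2$.

*The operator.* Put $S_rf=f-P_rf$. By Proposition 2.1(ii) and (iii),

$$N\big(S_r(f+u)-S_rf\big)\le2N(u)\qquad(f\in B,\ u\in V).$$

Telescoping shows that $S_r$ maps $B$ into $B$ and is $2$-Lipschitz. Enumerate the positive rationals as $(r_n)$, and define the Lipschitz operator

$$Hf=\sum_n2^{-n}b(S_{r_n}f,\cdot).$$

Let $y=S_rf-S_rg$. The support conditions in Proposition 2.1 give

$$b(y,f-g)=b(y,y)+\int y\,d(P_rf-P_rg)\ge\int|y|\,\big(|dP_rf|+|dP_rg|\big).\tag{3.17}$$

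Hence $H$ is monotone.

*Strict monotonicity.* Related equality cases for absolutely continuous inputs are treated in [13]; we argue directly. Suppose that $\langle Hf-Hg,f-g\rangle=0$. By (3.17), for every rational $\rho>0$,

$$S_\rho f=S_\rho g\quad\text{almost everywhere for }|dP_\rho f|+|dP_\rho g|.\tag{3.18}$$

Fix $r_0>0$. Let $a$ be the largest point of $L$ such that $P_rf=P_rg$ on $[\mathbf0,a]$ for all $r\ge r_0$. Write $q(r)$ for their common value at $a$.

If $a<\mathbf1$, there are $t>a$ and $r\ge r_0$ such that $f$ and $g$ have oscillation less than $2r_0$ on $[a,t]$, while $P_rf(t)\ne P_rg(t)$. After interchanging $f,g$ and changing both signs if necessary, we have

$$P_rf(t)>\max\{P_rg(t),q(r)\}.$$

Let $M_f,M_g$ be the maxima of $f,g$ on $[a,t]$. Proposition 2.1(i) gives $M_f>\max\{M_g,q(r)+r\}$. The function $\rho\mapsto q(\rho)+\rho$ is continuous and tends to infinity, so some rational $\rho>r$ satisfies

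$$M_g<q(\rho)+\rho<M_f.$$

Then $P_\rho f(t)>q(\rho)$, so the positive part of $dP_\rho f$ charges $[a,t]$. By (3.18), $S_\rho g(\tau)=S_\rho f(\tau)=\rho$ for some $\tau\in[a,t]$. However, Proposition 2.1(i) gives

$$P_\rho g(\tau)\ge\min\Big\{q(\rho),\ \min_{[a,\tau]}g+\rho\Big\}>g(\tau)-\rho,$$

a contradiction. Thus $a=\mathbf1$ and $\|f-g\|_\infty\le2r_0$. Since $r_0$ is arbitrary, $f=g$.

*Absence of strictly convex functions.* Let $\Phi$ be continuous and convex on $B$. After a dilation, we may assume that it is bounded on the unit ball.

For a sequence $\nu$ in $[0,1]$ of countable ordinal length, its extensions in $L$ form a nondegenerate closed interval $I_\nu$. Let $F_\nu$ be the set of continuous nondecreasing functions $L\to[0,1]$ equal to $0$ at $\min I_\nu$ and to $1$ at $\max I_\nu$. This is a nonempty convex subset of the unit ball. The bounded function $m(\nu)=\inf_{F_\nu}\Phi$ does not decrease when $\nu$ is extended.

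Choose successive extensions $\nu_n$ such that $m(\nu_{n+1})$ is within $1/n$ of the supremum of $m$ over all extensions of $\nu_n$. Let $\nu$ be their union. Then $m$ has a constant value $m_0$ on $\nu$ and all its extensions.

Let $\mu$ extend $\nu$. For each $n$ and each $\sigma\in\{0,1\}^n$, choose $f_\sigma\in F_{\mu\sigma}$ with $\Phi(f_\sigma)<m_0+1/n$. Put

$$g_n=2^{-n}\sum_{\sigma\in\{0,1\}^n}f_\sigma.$$

For fixed $n$, the intervals $I_{\mu\sigma}$ are disjoint, so $\|g_n-g_k\|_\infty\le2^{-n}$ when $k>n$. Hence $g_n$ converges uniformly to some $g\in F_\mu$. Since

$$\|g_n-g\|\le\big(2\|g_n-g\|_\infty\big)^{1/2},$$

it also converges in $B$. Convexity and continuity give $\Phi(g)=m_0$.

Apply this to $\mu=\nu0$ and $\mu=\nu1$. The sets $F_{\nu0}$ and $F_{\nu1}$ are disjoint, so $\Phi$ has two distinct minimizers on the convex set $F_\nu$. Thus $\Phi$ is not strictly convex. The last assertion follows because the square of a strictly convex norm is a strictly convex function. □
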